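# The Optimal Cost of Replacing Basis Vectors Online in Low-Rank Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient compressor GradESTC stores $k$ basis vectors on the server and replaces a few of them in each round. We determine, up to absolute constants, how well any replacement rule can do on worst-case gradient sequences. A rule pays one unit per uploaded basis vector, plus its squared reconstruction error. Suppose that a schedule with $h\le k$ vectors, chosen in hindsight, pays at most $B\ge48k$, that the gradients have total energy at most $\Gamma B$, and that they have more than $2k$ rows. Put $\kappa=(k+1)/(k-h+1)$. The best deterministic rule pays $\Theta(\Gamma)B$ for $\Gamma\le\kappa$. Beyond that, the factor grows as $\kappa\log x/\log\log x$ with $x=\Gamma/\kappa$. On sequences fixed in advance, the best randomized rule pays $\Theta(\sqrt\Gamma)B$ for $\Gamma\le\kappa^2$, and $\Theta(\kappa+\kappa\log\Gamma/\log(\kappa\log\Gamma))B$ for large $\Gamma\ge\kappa^2$. The lower bounds hold even for rank-one gradients whose consecutive cosine similarity is arbitrarily close to one. For $k=2h$, the optimal factor is of order $\log\Gamma/\log\log\Gamma$, whereas that of GradESTC is at least $\Gamma/6$ on gradients with at least $k$ columns.

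## I. Introduction

In federated learning, the uplink from the clients to the server is often the bottleneck. A low-rank compressor relieves it by describing a gradient $G\in\mathbb R^{l\times m}$ through an orthonormal basis $M\in\mathbb R^{l\times k}$ and the coefficients $M^\top G$. GradESTC, due to Zheng et al. [1], also reuses $M$ from round to round. It replaces a column only when a direction of the current residual carries more energy than that column.

Two totals decide the quality of such a rule. The first is the number of uploaded basis vectors, which is the variable part of the uplink. The second is the squared reconstruction error, which produces the error floor in the convergence theorem of [1]. We ask how close any online rule can come, on the sum of these totals, to the best schedule of bases chosen in hindsight.

The answer depends on two numbers. If the rule stores $k$ vectors and the hindsight schedule stores $h$, the first is $\kappa=(k+1)/(k-h+1)$. The second is the *gain* $\Gamma$: the cost of sending nothing, divided by the hindsight budget $B$. A large gain means that the gradients have much low-rank structure to reuse. Table I gives the optimal ratio of cost to $B$ in terms of
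$$\psi_\sigma(x)=1+\frac{\ln x}{\ln\big(\sigma(e+\ln x)\big)},\qquad x,\sigma\ge1 .$$

**Table I.** Optimal worst-case ratios up to absolute constants, for $l>2k$ and $B\ge48k$.

| Rules | Small gain | Large gain |
|---|---|---|
| Deterministic, $F_{\rm det}$ | $\Gamma$ for $1\le\Gamma\le\kappa$ | $\kappa\,\psi_1(\Gamma/\kappa)$ for $\Gamma\ge\kappa$ |
| Randomized, on fixed sequences, $F_{\rm rand}$ | $\sqrt\Gamma$ for $1\le\Gamma\le\kappa^2$ | $\kappa\,\psi_\kappa(\Gamma/\kappa^2)$ for $\Gamma\ge\kappa^2$ |

The contributions are the following.

- We prove the lower bounds in Table I for all replacement rules. The hard sequences have rank one and satisfy the bounded-gradient and gradient-correlation assumptions of [1], for any norm bound $\rho>0$ and any correlation $\delta<1$.
- We give one deterministic rule that attains the first row simultaneously for all $h$, $B$ and $\Gamma$. We also give randomized rules, which use $h$ and $\Gamma$, that attain the second row.
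- We show that GradESTC has ratio at least $h\Gamma/(3k)$ when $m\ge k$. For $k=2h$, its dependence on $\Gamma$ can therefore be improved exponentially, and this is possible without changing its message format.

## II. Related Work

*a) Low-rank compression with basis reuse.* PowerSGD [2] starts each factorization from the previous one. SVDFed [3] and GradESTC [1] avoid retransmitting basis vectors. Edin et al. [4] compute how many rounds a basis must be reused to repay its transmission. To our knowledge, the optimal ratio against a changing hindsight basis has not been determined for the cost studied here.

*b) Online low-rank approximation.* The online PCA algorithms of [5]–[7] only add directions, and they compete with one fixed subspace. The residual-sampling bounds of Bhaskara et al. [6] lose logarithmic factors in that setting. Our rules respect a hard capacity and compete with a moving subspace, and for $k\ge2h$ they lose only $\log\Gamma/\log\log\Gamma$. Woodruff and Zhou [8] keep a subspace nearly optimal for all data seen so far, and bound its total squared Frobenius movement. In our problem even a tiny rotation costs a whole vector. Regret bounds for online PCA [9] and for indicator switching costs [10] concern additive loss and do not count replaced vectors.

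*c) Paging and facility location.* A stored basis resembles a cache. For paging, the deterministic ratio is $k/(k-h+1)$ [11], and randomization gives $O(\log k)$ even for $h=k$ [12]. Table I shows that this exponential benefit does not carry over to subspaces. A ratio of the form $\log/\log\log$ also arises in online facility location [13]. Our lower bound borrows from there the idea of revealing a target at finer and finer scales.

*d) Techniques used here.* The passage to continuous time is due to Borodin, Linial and Saks [14]. Adding a direction when the accumulated residual crosses a threshold comes from [5]. Our shrinking step is that of Frequent Directions [15], and Lemma 3(a) is a truncated form of its error bound. Its use for eviction parallels Young's Landlord algorithm [16]. Determinant potentials are standard; see [6], [17].

## III. Our Approach

Norms of matrices are Frobenius norms, and $P_V$ is the orthogonal projector onto $V$. The eigenvalues of $S\succeq0$ are $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$, padded with zeros. For $1\le h\le k$ we write
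$$q=k-h+1,\qquad \kappa=\frac{k+1}{q},\qquad \phi_r(S)=\sum_{i>r}\min\{1,\lambda_i(S)\}.$$
Each $\phi_r$ is continuous and monotone in the semidefinite order.

### A. The Cost of a Basis Schedule

A *schedule of capacity $k$* for gradients $G_1,\dots,G_T\in\mathbb R^{l\times m}$ is a sequence of subspaces $V_t\subseteq\mathbb R^l$ of dimension at most $k$, with $V_0=\{0\}$. Its cost is
$$\sum_{t=1}^T d(V_{t-1},V_t)+\sum_{t=1}^T\|G_t-P_{V_t}G_t\|^2,\qquad d(V,V')=\dim V'-\dim(V\cap V').\tag{1}$$
We call the two sums the *uploads* and the *error*. The number $d(V,V')$ is the least number of vectors that must be added to $V$ for the span to contain $V'$, so $d$ obeys the triangle inequality. Any other price per upload reduces to (1) by rescaling the gradients. We do not charge for the $km$ coefficients per round, which all rules with $k$ columns share.

A *rule* chooses $V_t$ after seeing $G_1,\dots,G_t$, possibly using random coins.

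*a) Relation to transmitted vectors.* Suppose that the server reconstructs gradients in the column space of an initially empty matrix $M$, and that each uploaded vector changes $M$ by rank one. Then (1) is a lower bound on the protocol's uploads plus error. This covers GradESTC, even if the columns may also be recombined for free.

Conversely, one vector of length $l$ per upload suffices. Let $M$ have orthonormal columns, let $U\subsetneq\operatorname{span}M$, and let $v\notin U$. Choose unit vectors $a\in\operatorname{span}M$ and $a'\in U+\mathbb Rv$, both orthogonal to $U$. The reflection along $a-a'$ (the identity if $a=a'$) fixes $U$ and maps $a$ to $a'$. After it is applied to $M$, the span contains $U+\mathbb Rv$. We call this *reflecting $v$ into $M$ over $U$*.

*b) Continuous time.* Put $W(\tau)=G_tG_t^\top$ for $\tau\in(t-1,t]$. A *continuous schedule* may change its subspace finitely many times within a round. It pays $d$ for each change, and pays error at rate $\operatorname{tr}((I-P_{V(\tau)})W(\tau))$.

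An online continuous schedule yields a rule of no greater cost. In round $t$, simulate it on $(t-1,t]$ and output the visited subspace with the least error on $G_t$. The error does not increase, and by the triangle inequality neither do the uploads. We therefore describe our rules in continuous time.

### B. Maintaining the Basis by Credits

Algorithm 1 keeps a *credit matrix* $C$, whose range is the current subspace, and a *buffer* $R$ of gradient energy not yet turned into credit.

> **Algorithm 1: Credit$(K,C_0)$ on input $W$**
>
> Start with $C=C_0\succeq0$ of rank at most $K$, $R=0$ and $\Delta=0$. At all times use the subspace $V=\operatorname{range}C$, and let $E=(I-P_V)R(I-P_V)$.
>
> While $\lambda_1(E)<1$, let time run with $dR/d\tau=W(\tau)$. While $\lambda_1(E)\ge1$, stop the clock and perform the following *step*.
>
> 1. **Insert.** Let $u$ be a unit top eigenvector of $E$, and put $v=Ru/\sqrt{\lambda_1(E)}$. Set $R\leftarrow R-vv^\top$ and $C\leftarrow C+vv^\top$.
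> 2. **Shrink.** If $C$ has rank $K+1$, let $\mu$ be its least positive eigenvalue and $\Pi$ the projector onto its range. Set $C\leftarrow C-\mu\Pi$ and $\Delta\leftarrow\Delta+\mu$.

The *credit rule* runs Credit$(k,0)$ and restarts it after any step that leaves $\Delta\ge1$.

There are two differences from GradESTC. A small residual that persists eventually causes an upload. Also, the credited vector $v$ includes its component inside the current subspace. The shrinking step can therefore tilt an important old direction instead of discarding it.

### C. Randomized Maintenance

The randomized rule simulates a basis that is slightly too large and omits some of its columns at random. A second, smaller basis identifies the directions that must never be omitted.

**Lemma 1 (Thinning).** *Let $1\le j\le k$ and $z\ge1$ be integers. Let $V$ and $H$ be online continuous schedules of capacities $k+z$ and $k-j$, starting from $\{0\}$, with $n_V$ and $n_H$ uploads. Then there is an online randomized schedule of capacity $k$ with at most $k+3n_V+n_H$ uploads and expected error at most*
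$$\operatorname{err}(V)+\frac{z}{j+z}\operatorname{err}(H).$$

> **Algorithm 2: The two-stage rule, for $\kappa\ge64$**
>
> Put $s=\lfloor\kappa^{1/3}\rfloor$, $z=sq$, $j=s^2q$ and $r=k-2j$. Work in phases, and let $S$ be the integral of $W$ since the current phase began. The phase ends, in either stage, when $\phi_h(S)$ reaches $q/2$.
>
> 1. While $\lambda_r(S)<1$, obtain $V$ from Credit$(k+z,0)$ on $W$, and $H$ from Credit$(k-j,0)$ on $W/s$. Combine them by Lemma 1.
> 2. When $\lambda_r(S)$ reaches $1$, let $C_0$ be the projector onto $r$ top eigenvectors of $S$. Run Credit$(k,C_0)$ on $W$ for the rest of the phase.

Here $s\ge4$ and $sj\le k+1$, so $r\ge1$.

### D. Memory and Computation

The credit rule stores an $l\times l$ buffer on the client. For the choice $l\approx m$ recommended in [1], this is the size of one gradient. Each round and each step needs a constant number of symmetric eigendecompositions of order $l$. This is more computation than GradESTC uses, and we do not optimize it.

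## IV. Competitive Analysis

*a) Notation and assumptions.* Let $\mathrm{OPT}_h$ be the least cost of a schedule of capacity $h$. For $\Gamma\ge1$, a *$(B,\Gamma)$-sequence* is a finite gradient sequence with
$$\mathrm{OPT}_h\le B\qquad\text{and}\qquad\sum_t\|G_t\|^2\le\Gamma B .$$
For example, suppose that a hindsight schedule uploads $n$ vectors and loses a fraction $\varepsilon\le1/2$ of the energy. Pricing uploads so that its two costs are equal gives $B=2n$ and $\Gamma=1/(2\varepsilon)$.

The functions $F_{\rm det}$ and $F_{\rm rand}$ are defined by Table I. All implied constants are absolute.

*b) Main results.*

**Theorem 1.** *Let $l>2k$, $B\ge48h$, $\rho>0$ and $0\le\delta<1$. Every deterministic rule of capacity $k$ has cost $\Omega(F_{\rm det}B)$ on some $(B,\Gamma)$-sequence. Every randomized rule of capacity $k$ has expected cost $\Omega(F_{\rm rand}B)$ on some fixed $(B,\Gamma)$-sequence. The sequences can be chosen to consist of rank-one matrices of norm at most $\rho$, with cosine similarity at least $\delta$ between consecutive rounds. Their length depends on $\rho$ and $\delta$.*

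**Theorem 2.** *For all $h\le k$, $B\ge k$ and $\Gamma\ge1$, the credit rule has cost $O(F_{\rm det}B)$ on every $(B,\Gamma)$-sequence.*

**Theorem 3.** *For all $h\le k$ and $\Gamma\ge1$, some randomized rule of capacity $k$ has expected cost $O(F_{\rm rand}B)$ on every fixed $(B,\Gamma)$-sequence with $B\ge4k$.*

The proofs, including that of Lemma 1, are in the Appendix. The three theorems give the following.

**Corollary 1.** *For $l>2k$ and $B\ge48k$, the minimax cost over $(B,\Gamma)$-sequences is $\Theta(F_{\rm det}B)$ for deterministic rules and $\Theta(F_{\rm rand}B)$ for randomized rules. If $k\ge2h$, both are $\Theta(\psi_1(\Gamma)B)$.*

*c) Discussion.* Doubling the basis removes the factor $\kappa$. In high dimension, no amount of server memory removes the factor $\psi_1(\Gamma)$. To see this, put $k=\lceil\Gamma B\rceil$ and take a rule with no capacity limit. When its dimension would first exceed $k$, switch to $\{0\}$ permanently. The original rule pays more than $\Gamma B$ in that case, so the change at most doubles its cost. Theorem 1 now applies if $l>2k$.

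Randomization saves a factor of order $\sqrt\kappa$ at $\Gamma=\kappa$. Once $\ln\Gamma\ge\kappa$, it saves only a constant factor.

The error in (1) is the quantity that enters convergence bounds. Consider $N$ clients with exact gradients, one local step, an $L$-smooth objective and step size $\eta\le1/L$. If $\hat g$ is the averaged reconstruction, smoothness gives
$$f(x-\eta\hat g)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac\eta2\|\hat g-\nabla f(x)\|^2 .$$
Writing $\operatorname{err}_i$ for the error of client $i$, we obtain
$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le\frac{2(f(x_1)-f^*)}{\eta T}+\frac1{NT}\sum_{i=1}^N\operatorname{err}_i .$$
Theorem 2 holds for every sequence, so it applies during training, with $\mathrm{OPT}_h$ evaluated on the gradients that actually occur. Theorem 3 needs gradients that do not depend on the rule's coins. Theorem 1 concerns gradient sequences, and does not assert that a particular training run produces them.

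## V. Comparison with GradESTC

### A. A Sequence on Which GradESTC Stalls

GradESTC initializes $M$ with the top $k$ left singular vectors of $G_1$. Afterwards it scores each column by the energy it captures, scores candidates from the residual in the same way, and keeps the $k$ best.

**Proposition 1.** *Let $l\ge2k$, $m\ge k$ and $B\ge h+1$. For any number of candidates, GradESTC has cost at least $h\Gamma B/(3k)$ on some $(B,\Gamma)$-sequence that is constant after the first round.*

*Proof.* Let $G_1$ have norm one, with distinct positive values in its first $k$ diagonal positions and zeros elsewhere. Then $M=[e_1,\dots,e_k]$ up to order and signs.

Let $G$ have its first $k$ rows equal to $e_1^\top$, its next $h$ rows equal to $e_1^\top/\sqrt2,\dots,e_h^\top/\sqrt2$, and all other rows zero. From round two on, repeat a multiple of $G$ chosen so that the total energy is $\Gamma B$. Since $G$ has rank $h$, we have $\mathrm{OPT}_h\le h+1$.

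On $G$, each stored column scores $1$ and each candidate scores at most $1/2$. No column is ever replaced. The cost is therefore $k+\frac{h}{2k+h}(\Gamma B-1)\ge\frac{h}{3k}\Gamma B$. ∎

### B. Keeping the Message Format

For $k\ge2h$, the optimal ratio needs no reflections. Simulate the credit rule with capacity $k'=\lfloor3k/4\rfloor$, for which $(k'+1)/(k'+1-h)\le3$. Store orthonormal columns whose span contains the simulated subspace, and append columns as needed. If more than $k$ would be needed, overwrite the stored basis with a basis of the simulated subspace. Unused slots receive zero coefficients.

An overwrite costs at most $3k/4$, and it follows more than $k/4$ simulated uploads since the previous one. The uploads thus grow by a factor of at most four, and the error does not grow. Replacing indexed columns, as GradESTC does, therefore achieves cost $O(\psi_1(\Gamma)B)$ for $B\ge k$.

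## VI. Conclusion

We determined the worst-case cost of online basis replacement up to constants, for deterministic and randomized rules and for all capacities and gains. Some loss against hindsight is unavoidable even when consecutive gradients are almost parallel. With twice the hindsight capacity, the unavoidable loss is exponentially smaller than that of GradESTC. Our bounds count real vectors and concern the sum of uploads and error. Counting bits, trading the two terms separately, and testing the credit rule in training are left to future work.

## Appendix: Proof of Theorems

### A. Proof of Theorem 1

*Parameters.* For deterministic rules put $y=\min\{\Gamma,\kappa\}$ and $\sigma=1$. For randomized rules put $y=\sigma=\min\{\sqrt\Gamma,\kappa\}$. In both cases $x=\Gamma/(\sigma y)\ge1$, and the claimed ratio is $y\,\psi_\sigma(x)$.

Let $J\ge1$ be the largest integer with $J(9\sigma J)^{J-1}\le x$. Then $(9\sigma(J+1))^{J+1}>x$. Hence either $J+1\ge e+\ln x$, or $(J+1)\ln(9\sigma(e+\ln x))>\ln x$. In both cases $J=\Omega(\psi_\sigma(x))$.

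Put $z=\lceil(k+1)/y\rceil$, $D=k+z\le2k+1$ and $h_1=\lceil h/2\rceil$. Since $1\le y\le\kappa$, we have $q\le z\le2(k+1)/y$. It follows that
$$h_1\le\frac D2,\qquad \frac{D-h}{D}\le\frac{2z}{k+1}\le\frac4y,\qquad \frac{yz}{D}\ge\frac12.\tag{2}$$
Fix a $D$-dimensional subspace $Z\subseteq\mathbb R^l$.

*The sequence.* There are $p=\lfloor yB/(48h_1)\rfloor\ge yB/(96h_1)$ blocks. In each block, for $s=1,\dots,J$ and $i=1,\dots,h_1$, present the *request*
$$g_{s,i}=a\,g_{s-1,i}+\nu_{s,i},\qquad g_{0,i}=0,\qquad a=1+\sqrt{\sigma J},$$
as the gradient $g_{s,i}e_1^\top$. The vectors $\nu_{s,i}\in Z$ have squared norm $\sigma$ and are chosen below. Since $a\ge2$, every request is nonzero.

We have $\|g_{s,i}\|^2\le\sigma(1+a)^{2(s-1)}\le\sigma(9\sigma J)^{J-1}$. The total energy is therefore at most $ph_1\sigma x\le\Gamma B/48$.

*The hindsight cost.* For any choice of the $\nu_{s,i}$,
$$\|g_{s,i}-a^{s-J}g_{J,i}\|\le\frac{\sqrt\sigma}{a-1}=\frac1{\sqrt J}.$$
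Let $U\subseteq Z$ have dimension $h_1$ and contain all the $g_{J,i}$ of a block. Its error on the block is at most $h_1$. The residuals lie in a space of dimension $D-h_1$. Adding their top $h-h_1$ principal directions to $U$ leaves error at most
$$h_1\frac{D-h}{D-h_1}\le\frac{8h_1}y,$$
by (2). Moving between two $h$-dimensional subspaces of $Z$ costs at most
$$\min\{h,D-h\}\le\frac{2h(D-h)}D\le\frac{16h_1}y.$$
Hence $\mathrm{OPT}_h\le h+24ph_1/y\le h+B/2$.

*The online cost.* Let $V$ be the rule's subspace before a request $g=g_{s,i}$. Since $\dim(Z\cap V^\perp)\ge z$, there is a projector $Q$ of rank $z$ with range in $Z\cap V^\perp$. The rule either uploads a vector or stays inside $V$. It therefore pays at least $\min\{1,\|Qg\|^2\}$.

For a deterministic rule, take $\nu_{s,i}$ to be a unit vector in the range of $Q$ with $\langle\nu_{s,i},g_{s-1,i}\rangle\ge0$. Then $\|Qg\|\ge\langle\nu_{s,i},g\rangle\ge1$, so the request costs at least $1$.

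For a randomized rule, draw each $\nu=\nu_{s,i}$ independently and uniformly from the sphere of radius $\sqrt y$ in $Z$. Condition on the past, and put $Y=\|Q\nu\|^2D/(yz)$. Then
$$\mathbb EY=1,\qquad \mathbb EY^2=\frac{D(z+2)}{z(D+2)}\le3.$$
Since $\min\{1,Y\}\ge2Y/3-Y^2/9$, we get $\mathbb E\min\{1,Y\}\ge1/3$. At least one of the equally likely signs $\pm\nu$ gives $\|Qg\|^2\ge\|Q\nu\|^2\ge Y/2$, by (2). The request thus costs at least $1/12$ in expectation.

In both cases the expected total cost is at least $ph_1J/12\ge yJB/1152$. In the randomized case the sequence is independent of the rule's coins, so some fixed realization attains this bound.

*Norms and correlation.* Replace each request $g$ by $n$ copies of $g/\sqrt n$, with $n$ large enough that their norm is at most $\rho$. Between successive requests, insert nonzero vectors whose direction turns from one request to the next by at most $\arccos\delta$ per round. Give the inserted vectors norm at most $\rho$ and total energy at most one. The result is still a $(B,\Gamma)$-sequence.

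In the online argument, let $V$ be the subspace held before the insertions leading to $g$. If the rule uploads nothing from then until the last copy of $g$, it pays at least $\|Qg\|^2$ on the copies. The bound is therefore unchanged.

Finally, a top-$k$ left singular subspace of a rank-one matrix contains its column space. The sequence therefore also satisfies Assumption 4 of [1], which asks that this subspace retain a fraction $\delta^2$ of the next gradient's energy. ∎

### B. Proof of Theorem 2

We first bound the hindsight cost from below, and then analyze one run of Algorithm 1.

**Lemma 2.** *Partition $[0,T]$ into intervals, and let $S_1,\dots,S_p$ be the integrals of $W$ over them. Then $\sum_i\phi_h(S_i)\le\mathrm{OPT}_h$.*

*Proof.* Suppose that a schedule of capacity $h$ makes $n$ uploads in the interior of an interval with integral $S$. All the subspaces it uses there lie in one subspace of dimension at most $h+n$. Its cost there is at least $n+\sum_{i>h+n}\lambda_i(S)\ge\phi_h(S)$. Sum over the intervals. ∎

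**Lemma 3.** *Consider a run of Credit$(K,C_0)$ with $n$ steps. Let $S$ be $C_0$ plus the integral of the input. Then $n\le\operatorname{tr}S$, and the following hold.*

*(a) For $0\le r\le K$, we have $\phi_r(S)\ge(K+1-r)\min\{1,\Delta\}$.*

*(b) The cost, starting from $\{0\}$, is at most $\operatorname{rank}C_0+2n+\phi_0(S)$.*

*(c) Suppose that $\Delta\le\bar\Delta$ at the start of every step. For every $b>0$,*
$$n\le K+1+\frac{(K+1)\ln\big(1+\frac{\operatorname{tr}S}{K+1}\big)+\Lambda}{\ln(1+b)},\qquad\Lambda=(K+1)b\bar\Delta .$$
*If $C_0$ is a projector of rank $r$ and $\bar\Delta\le1/2$, one may take $\Lambda=r+b(K+1-r)$ instead.*

*Proof.* In an insertion write $\lambda=\lambda_1(E)\ge1$. Then $u\perp V$ and $u^\top Ru=\lambda$. Cauchy–Schwarz gives $vv^\top\preceq R$, so $R$ stays positive semidefinite. Also
$$(I-P_V)v=\sqrt\lambda\,u.\tag{3}$$
The insertion thus enlarges $V$ to $V+\mathbb Ru$ and removes trace at least one from $R$. This gives $n\le\operatorname{tr}S$. Summing over the shrinking steps, we have the invariant
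$$S=R+C+\sum_i\mu_i\Pi_i .$$

(a) Choose $0\le\mu_i'\le\mu_i$ with sum $\theta=\min\{1,\Delta\}$, and put $X=\sum_i\mu_i'\Pi_i$. Then $X\preceq S$, $X\preceq\theta I$ and $\operatorname{tr}X=(K+1)\theta$. Hence
$$\phi_r(S)\ge\sum_{i>r}\lambda_i(X)\ge(K+1-r)\theta.$$

(b) We follow $\phi_0(E)$, which starts at zero. While time runs it equals $\operatorname{tr}E$, so it grows at exactly the error rate. By (3), an insertion replaces $E$ by $E-\lambda uu^\top$, which lowers $\phi_0(E)$ by exactly one. A shrink makes $V$ smaller. The old $E$ is then a compression of the new one, so by interlacing $\phi_0(E)$ does not decrease.

At the end, $\phi_0(E)\le\phi_0(R)\le\phi_0(S)$. The error is therefore at most $n+\phi_0(S)$. The uploads number at most $\operatorname{rank}C_0+n$.

(c) Assume $n\ge1$, and let $\Phi=\ln\det(I+bC)\ge0$. We have $(I+bC)^{-1}\succeq I-P_V$. By (3), an insertion raises $\Phi$ by
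$$\ln\big(1+b\,v^\top(I+bC)^{-1}v\big)\ge\ln(1+b).$$
A shrink lowers $\Phi$ by
$$\sum_{i=1}^{K+1}\ln\frac{1+b\lambda_i(C)}{1+b(\lambda_i(C)-\mu)}\le\sum_{i=1}^{K+1}\frac{b\mu}{1+b(\lambda_i(C)-\mu)}.\tag{4}$$
Each term is at most $b\mu$. The shrinks before the last insertion therefore lower $\Phi$ by at most $(K+1)b\bar\Delta$ in total.

Now suppose that $C_0$ is a projector of rank $r$ and $\bar\Delta\le1/2$. Insertions do not lower eigenvalues, so the top $r$ eigenvalues of $C$ stay at least $1/2$ through these shrinks. Their terms in (4) are at most $2\mu$ each. This gives the second value of $\Lambda$.

Just after the last insertion, $C$ has rank at most $K+1$ and $C\preceq S$. By concavity,
$$\Phi\le(K+1)\ln\Big(1+\frac{b\operatorname{tr}S}{K+1}\Big)\le(K+1)\Big[\ln(1+b)+\ln\Big(1+\frac{\operatorname{tr}S}{K+1}\Big)\Big].$$
At that moment also $\Phi\ge n\ln(1+b)-\Lambda$, which proves (c). ∎

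*Proof of Theorem 2.* The uploads and the error are each at most the total energy. The cost is thus at most $2\Gamma B$, which settles the case $\Gamma\le\kappa$.

Call the runs between restarts phases, with integrals $S_1,\dots,S_p$. By Lemma 3(a), each completed phase has $\phi_h(S_i)\ge q$. By Lemma 2, $p\le B/q+1\le3B/q$, using only $B\ge q$.

Whenever $p\le3B/q$, concavity and the monotonicity of $n\mapsto n\ln(1+\Gamma B/n)$ give
$$p(k+1)\le3\kappa B,\qquad\sum_{i=1}^p(k+1)\ln\Big(1+\frac{\operatorname{tr}S_i}{k+1}\Big)\le3\kappa B\ln\Big(1+\frac\Gamma\kappa\Big).\tag{5}$$
Apply Lemma 3(b) and (c) with $\bar\Delta=1$, and use $\phi_0\le h+\phi_h$. For every $b>0$, the total cost is at most
$$B+3\kappa B\Big(3+2\,\frac{b+\ln(1+\Gamma/\kappa)}{\ln(1+b)}\Big).\tag{6}$$
For $\Gamma\ge\kappa$, take $b=e+\ln(\Gamma/\kappa)$. Then $\ln(1+\Gamma/\kappa)\le b$, and (6) is $O(\kappa B\,b/\ln b)=O(\kappa\psi_1(\Gamma/\kappa)B)$. ∎

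### C. Proof of Theorem 3

*Proof of Lemma 1.* We may assume $l\ge k+z$. Otherwise, pad the gradients with zero rows and project the resulting subspaces back to $\mathbb R^l$. This increases neither uploads nor error.

Put $\tilde H=P_VH\subseteq V$. For every vector $g$,
$$\operatorname{dist}^2(g,\tilde H)=\operatorname{dist}^2(g,V)+\operatorname{dist}^2(P_Vg,P_VH)\le\operatorname{dist}^2(g,V)+\operatorname{dist}^2(g,H).\tag{7}$$
When $(V,H)$ changes to $(V^+,H^+)$,
$$d(\tilde H,\tilde H^+)\le d(H,H^+)+\operatorname{rank}(P_{V^+}-P_V)\le d(H,H^+)+d(V,V^+)+d(V^+,V).$$
Since $V$ starts from $\{0\}$, the terms $d(V^+,V)$ sum to at most $n_V$. Hence $\tilde H$ makes at most $2n_V+n_H$ uploads.

We maintain a matrix $M=[M_1,M_2]$ with orthonormal columns, $k-j$ of them in $M_1$ and $j+z$ in $M_2$, such that
$$V\subseteq\operatorname{span}M,\qquad\tilde H\subseteq\operatorname{span}M_1 .$$
At a change, first reflect the new directions of $V^+$ into $M$ one at a time, starting over $V\cap V^+$. These reflections fix $\tilde H\cap\tilde H^+$, which therefore stays in $\operatorname{span}M_1$. Then reflect the new directions of $\tilde H^+$ into $M_1$, starting over $\tilde H\cap\tilde H^+$, and apply each reflection to all of $M$. These last reflections are along vectors in $\operatorname{span}M$, so they preserve that span. In total at most $3n_V+n_H$ reflections are used.

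At the start, choose $z$ column positions of $M_2$ uniformly at random. Always output the span of the other $k$ columns of $M$. The first subspace costs $k$ uploads. Each reflection is a change of rank at most one and costs at most one more.

The matrix $M$ does not depend on the chosen positions. With $\varepsilon=z/(j+z)$, the expected squared distance from $g$ to the output is therefore
$$(1-\varepsilon)\operatorname{dist}^2(g,\operatorname{span}M)+\varepsilon\operatorname{dist}^2(g,\operatorname{span}M_1).$$
By (7), this is at most $\operatorname{dist}^2(g,V)+\varepsilon\operatorname{dist}^2(g,H)$. Sum over the gradient columns and integrate over time. ∎

**Lemma 4.** *Some randomized rule of capacity $k$ has expected cost $O\big(\kappa B(1+\ln\Gamma/\ln(2\kappa))\big)$ on every fixed $(B,\Gamma)$-sequence with $B\ge q$.*

*Proof.* For $\kappa<64$, use (6) with $b=1$. Otherwise use Algorithm 2. Its phases and its runs of Algorithm 1 do not depend on the coins. By Lemma 2 there are at most $2B/q+1\le3B/q$ phases, so (5) holds.

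Throughout a phase, $\phi_h(S)\le q/2$. Since $\phi_h(S)\ge q\min\{1,\lambda_{k+1}(S)\}$, we obtain
$$\lambda_{k+1}(S)\le\frac12,\qquad\sum_{i>k}\lambda_i(S)\le\frac q2,\qquad\phi_0(S)\le k+1.\tag{8}$$
We apply Lemma 3 with $b=s$ to each of the three runs, and show that $\Lambda=O(k)$ each time.

*The run producing $V$.* Part (a) with index $h$ gives $(q+z)\min\{1,\Delta\}\le q/2$. Hence $\Delta\le1/s$ and $\Lambda\le k+z+1\le2(k+1)$.

*The run producing $H$.* In the first stage $\lambda_r(S)\le1$. By (8),
$$\phi_r(S/s)\le\frac{2j+q/2}{s}\le\frac{3j}s.$$
The capacity is $k-j$, so part (a) with index $r$ gives $(j+1)\min\{1,\Delta\}\le3j/s$. Since $s\ge4$, we get $\Delta\le3/s$ and $\Lambda\le3(k+1)$.

*The second-stage run.* When it begins, $C_0\preceq S$. Hence $C_0$ plus the integral of its input stays below $S$ in the semidefinite order. Part (a) with index $h$ gives $\Delta\le1/2$. The second form of part (c) then gives $\Lambda=r+s(2j+1)\le4(k+1)$.

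All three capacities satisfy $K+1\le2(k+1)$. By (8) and parts (b) and (c), each run costs
$$O\Big((k+1)\Big[1+\frac{\ln(1+\operatorname{tr}S/(k+1))}{\ln(1+s)}\Big]\Big)\tag{9}$$
on its own input, where $S$ is now the integral over the whole phase. For $H$, this cost is $n_H+\operatorname{err}(H)/s$, with $\operatorname{err}(H)$ measured on the unscaled input.

Since $z/(j+z)\le1/s$, Lemma 1 shows that (9) also bounds the expected cost of the first stage, and hence of the phase. Sum over the phases by (5), and use $\ln(1+s)\ge\frac13\ln\kappa$. ∎

*Proof of Theorem 3.* First let $\Gamma\ge\kappa^2$. Put $x=\Gamma/\kappa^2$ and $b=e+\ln x$, so that $\psi_\kappa(x)=1+\ln x/\ln(\kappa b)$.

- If $\kappa\ge b$, use Lemma 4. Here $\ln\Gamma=\ln x+2\ln\kappa$ and $\ln(\kappa b)\le2\ln\kappa$, so the cost is $O(\kappa\psi_\kappa(x)B)$.
- If $\kappa<b$, use the credit rule. Here $\ln(1+\Gamma/\kappa)\le2b$, so (6) is $O(\kappa B\,b/\ln b)$. Since $\ln(\kappa b)\le2\ln b$, this is again $O(\kappa\psi_\kappa(x)B)$.

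Now let $\Gamma\le\kappa^2$, and put $z=\lceil(k+1)/\sqrt\Gamma\rceil$. Then $q\le z\le2(k+1)/\sqrt\Gamma$ and $q+z\le2(k+1)\le B$. For capacity $k+z$, the parameter $\kappa'=(k+z+1)/(q+z)$ satisfies
$$\max\{1,\sqrt\Gamma/4\}\le\kappa'\le2\sqrt\Gamma .$$
Lemma 4 therefore gives a schedule $V$ of capacity $k+z$ with expected cost $O(\sqrt\Gamma B)$.

Apply Lemma 1 with fresh coins, $j=k$ and $H=\{0\}$. The resulting rule has capacity $k$, and its expected cost is at most
$$k+3\,\mathbb E[\operatorname{cost}(V)]+\frac{z}{k+z}\,\Gamma B=O(\sqrt\Gamma\,B).\qquad∎$$
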